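# Context Amplifies Every Substructure Encoding: Optimal Message-Passing Depth on Random Regular Graphs of Fixed Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing graph neural networks (GNNs) give all nodes of an unlabelled regular graph the same representation. A common remedy is to compute a substructure encoding at each node and let message passing supply its context. We determine what this context contributes on a random $d$-regular graph with $n$ nodes, for every fixed $d\ge3$. The results hold with high probability for all encodings at once, including encodings chosen after seeing the graph.

First, starting from any non-constant encoding, the 1-dimensional Weisfeiler-Lehman (1-WL) test distinguishes all nodes within $\log_{d-1}(n\ln n)+O(1)$ iterations. This equals the diameter up to an additive constant, and is optimal in the worst case over encodings. In particular, the graph has no nontrivial equitable partition. Second, $t$ iterations multiply the entropy of every encoding by $(d-1)^t$, up to a factor $O(1+t)$, until it reaches order $\ln n$. Third, an encoding of entropy $H>0$ needs $\tau+O(\log(2+\tau))$ iterations to identify any fixed fraction of the nodes strictly between 0 and 1, where $\tau=\log_{d-1}(\ln n/H)$. For return probabilities of unbounded length, one layer therefore replaces one random-walk step in identifying such a fraction, up to a total error of $O(\log\log n)$.

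## 1 Introduction

The expressive power of message-passing GNNs is bounded by the 1-WL test, and injective aggregation attains this bound [2, 3]. Regular graphs are the standard failure case. Random regular graphs have therefore become a test bed for stronger models, including distance encodings [4], subgraph GNNs [5] and $K$-hop message passing [6].

Yao, Wang, Zhang and Liang [1] proposed a general framework of this kind. A *substructure encoding function* labels each node, and each node then receives the labels of the surrounding nodes as *contextualized substructure information*. Their encoding is built from random-walk probabilities, and they argue that about $\log_{d-1}n$ steps suffice on regular graphs. They also suggest a reason why context should help. If encodings collide at rate $p$, then two ego-networks with $b$ nodes should collide at rate $p^b$.

This heuristic treats nearby encodings as independent. However, an encoding is computed from the graph itself, and its values on adjacent nodes can be strongly correlated. On a distance-regular graph, for instance, the distance to a fixed node gains nothing from any number of layers. This leads to the following question:

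***How much does context add to an arbitrary substructure encoding, and how many layers does it need to identify the nodes?***

We answer it for almost all $d$-regular graphs, with $d\ge3$ fixed. Our contributions are as follows.

- Every non-constant encoding identifies all nodes after $\log_{d-1}(n\ln n)+O(1)$ layers, and this worst-case depth is optimal (Theorem 1). Isaev et al. [7] recently proved that every non-constant coloring is eventually refined to singletons when the degree is large. We cover every fixed degree, including cubic graphs, and determine the depth.
- We prove an entropy form of the collision heuristic, simultaneously for all encodings. Until saturation, the exponent is the size of the ego-network, up to a factor logarithmic in that size (Theorem 2).
- The entropy of an encoding determines, up to a logarithmic error, the depth at which all but a fixed fraction of the nodes are identified (Theorem 3).
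- For return probabilities, we deduce the trade-off between walk length and depth (Corollary 2).

## 2 Preliminary

### 2.1 Notation

We fix $d\ge3$ and write $q=d-1$. The graph $G$ is uniformly random among simple $d$-regular graphs on $\mathcal V=[n]$, with $dn$ even. An event holds *with high probability* (whp) if its probability tends to 1 as $n\to\infty$. Positive constants $c,C$ depend only on $d$ and on parameters that are explicitly fixed. They may change from line to line.

The set of nodes within distance $t$ of $S\subseteq\mathcal V$ is $B_t(S)$. The first $t$ levels of the $d$-regular tree, together with its root, contain at most $3q^t$ nodes. Hence $|B_t(S)|\le3q^t|S|$. Multisets are written $\{\!\{\cdot\}\!\}$.

### 2.2 Weisfeiler-Lehman Test

An *encoding* is any function $f$ on $\mathcal V$. Its *classes* are its nonempty level sets, and $\mathrm{cl}(f)$ is their number. The 1-WL test started from $f$ computes

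$$\chi_f^0=f,\qquad \chi_f^{t+1}(v)=\Big(\chi_f^t(v),\ \{\!\{\chi_f^t(u):u\in\mathcal N_G(v)\}\!\}\Big).$$

We call each iteration a *layer*. A node is *identified* if it is alone in its class. If $f$ refines $g$, then $\chi^t_f$ refines $\chi^t_g$. A partition is *equitable* if one iteration does not refine it.

Let $\mathcal T(v)$ be the rooted tree of non-backtracking walks from $v$, where each walk is colored by the value of $f$ at its endpoint. Then $\chi^t_f(u)=\chi^t_f(v)$ if and only if $\mathcal T(u)$ and $\mathcal T(v)$, truncated at depth $t$, are isomorphic as colored rooted trees [8, 9].

### 2.3 Random regular graphs

In the *pairing model*, every node has $d$ half-edges, and all half-edges are matched uniformly at random. The result is simple with probability bounded away from zero, and in that case it is distributed as $G$ [10]. It therefore suffices to prove whp statements in this model. When the matching is exposed gradually, a half-edge is *free* if its partner is not yet known.

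We use three standard facts, each of which holds whp.

- **(F1)** For every $\beta>0$ there is $\alpha>0$ such that each set $U$ with $|U|\le\alpha n$ spans at most $(1+\beta)|U|$ edges. Indeed, in the pairing model the expected number of violating sets of size $k$ is at most $(C(k/n)^\beta)^k$.
- **(F2)** Each set $U$ with $|U|\le n/2$ has at least $c|U|$ outgoing edges [11].
- **(F3)** The diameter is $\log_q(n\ln n)+O(1)$ [12].

## 3 How little the substructure encoding function must provide

A constant encoding stays constant on a regular graph. Our first theorem shows that on almost every regular graph this is the only obstruction.

**Theorem 1.** *Fix $d\ge3$. There is a constant $C$ such that whp:*

1. *for every non-constant encoding $f$ and every $t\ge\log_q(n\ln n)+C$, the coloring $\chi^t_f$ identifies all nodes;*
2. *for some non-constant encoding $f$, the coloring $\chi^t_f$ fails to identify all nodes whenever $t\le\log_q(n\ln n)-C$.*

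The proof is in Appendix A.3. The encoding is chosen after the graph, so it may consist of cycle counts, random-walk probabilities, eigenvectors or learned features.

**Corollary 1.** *Fix $d\ge3$. Whp the only equitable partitions of $G$ are the partition with one class and the partition into singletons. Moreover, for $f$ and $t$ as in Theorem 1(1), every node-labelled graph that has the same multiset of colors as $(G,f)$ after $t+1$ layers is isomorphic to $G$.*

*Proof.* An equitable partition is never refined, which gives the first claim. For the second, the colors after $t$ layers are distinct in both graphs and so define a bijection. The next layer lists the colors of each node's neighbors, so this bijection preserves edges. ∎

## 4 How much context amplifies an encoding

To compare encodings quantitatively, we use the following measure.

**Definition 1.** (***Entropy of an encoding***) Let $p_f(v)$ be the fraction of nodes in the class of $v$. Set

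$$\iota_f(v)=-\ln p_f(v),\qquad H(f)=\frac1n\sum_v\iota_f(v).$$

Here $p_f(v)$ is the probability that a random node collides with $v$, and $e^{-H(f)}$ is the geometric mean of these collision rates. The heuristic of [1] thus predicts that $t$ layers multiply $H(f)$ by about $q^t$. The growth must eventually stop, since entropy is at most $\ln n$.

**Theorem 2.** *Fix $d\ge3$. There is $c>0$ such that whp, for every encoding $f$ and every $t\ge0$,*

$$c\,\min\Big\{\frac{q^tH(f)}{1+t},\ \ln n\Big\}\ \le\ H(\chi^t_f)\ \le\ \min\big\{3q^tH(f),\ \ln n\big\}.$$

The proof is in Appendix A.4.

**The factor $1+t$.** This factor cannot be replaced by $o(t/\ln t)$. Let $f$ mark one node and let $t=\lceil\log_qn\rceil$, so that $q^tH(f)\ge\ln n$. For a random root, the number $J$ of marked nodes in the depth-$t$ tree has bounded mean. The colored tree is determined by $2J$ or fewer numbers in $\{0,\dots,t\}$: the depths of the marks in depth-first order, and the depths of the lowest common ancestors of consecutive marks. Hence $H(\chi_f^t)=O(\ln t)$.

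**Definition 2.** (***Identification depth***) For $0<\eta<1$, let $T_\eta(f)$ be the least $t$ such that $\chi^t_f$ identifies at least $(1-\eta)n$ nodes.

**Theorem 3.** *Fix $d\ge3$ and $0<\eta<1$. There is a constant $C$ such that whp every non-constant encoding $f$ satisfies*

$$\tau-C\ \le\ T_\eta(f)\ \le\ \tau+\log_q(1+\tau)+C,\qquad\text{where }\ \tau=\log_q\frac{\ln n}{H(f)}.$$

The proof is in Appendix A.5. The exceptional fraction is necessary. An encoding that is constant on a ball of radius $\lfloor\frac12\log_qn\rfloor$ and injective elsewhere has $\tau=o(1)$. Yet the center of that ball is not identified for $\frac12\log_qn-O(1)$ layers.

**Return probabilities.** Let $f_\ell(v)$ list the probabilities that a random walk from $v$ is at $v$ after $1,\dots,\ell$ steps. The walk may be simple, or it may have a self-loop at every node as in [1].

**Corollary 2.** *Fix $d\ge3$ and $0<\eta<1$, and let $\ell=\ell(n)\to\infty$ at any rate. Whp $f_\ell$ is non-constant, so Theorem 1(1) applies to it, and*

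$$T_\eta(f_\ell)=\max\{\log_qn-\ell,\ 0\}+O(\log\log n).$$

The proof is in Appendix A.6.

**$K$-hop message passing.** For every $K\ge1$, the coloring after $t+1$ iterations of the SEK 1-WL test of [1] with encoding $f$ refines $\chi^t_f$. All our upper bounds on depth therefore apply to that test, with one extra iteration. Our lower bounds on depth are for one-hop aggregation.

## 5 Space and time complexity

Once the values of $f$ are replaced by their ranks, a layer takes $O(n)$ time and space by radix sorting. The refinement in Theorem 1 thus takes $O(n\log n)$ time.

Computing $f_\ell$ separately in each ball of radius $\lceil\ell/2\rceil$ takes $O(n\ell q^{\ell/2})$ arithmetic operations. For $\ell\approx\log_qn$, this bound is $n^{3/2+o(1)}$. By Corollary 2 we may instead take $\ell=\lceil\log_q\ln n\rceil$. All nodes are then identified whp with $O(n\log n)$ operations in total.

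## 6 Related Work

Babai, Erdős and Selkow [13] showed that color refinement identifies the nodes of almost all graphs. Fuhlbrück et al. [14] proved the same for closed-walk counts of length at most four. For random regular graphs, Bollobás [15] used distance sequences, Kučera [16] gave a canonical labelling in linear average time, and Mossel and Sun [17] determined the radius at which neighborhoods become distinct. The analyses in [1, 4, 5, 6] likewise concern particular invariants.

The closest result to Theorem 1 is that of Isaev, Makai, McKay, Prałat, Tan and Zhukovskii [7], who treat arbitrary initial colorings when the degree is large. Their proof also exposes balls around two nodes and takes a union bound over partitions. Our results do not cover growing degree.

Our entropy argument builds on the star–edge inequality, which arises in the work of Bowen [18] and of Backhausz and Szegedy [19]. Lemma 2 is their counting argument, with an error term that allows many colors. Backhausz and Szegedy used the inequality to rule out coverings of a fixed nontrivial quotient, and Lemma 3(b) is a quantitative form of that idea. Inequalities for larger sets in the tree appear in [20]. These works concern fixed alphabets and bounded radii. Here the alphabet and the radius grow with $n$, and the entropy may be as small as $(\ln n)/n$.

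## 7 Conclusion

On almost every regular graph of fixed degree at least three, context turns any non-constant encoding into unique node identifiers. The worst-case depth is the diameter up to a constant, and the depth needed for most nodes is governed by the entropy of the encoding. On these graphs, a richer encoding can save layers but cannot change the final partition.

Two questions remain. One is whether $K$-hop aggregation divides the optimal depth by $K$. The other is whether the bounds can be made uniform in the degree.

## A Appendix

Section A.1 shows that the neighborhoods of all small sets grow at the full rate $q$. Section A.2 shows that balanced encodings gain entropy, and hence soon have a small class. Section A.3 shows that any small class separates all pairs of nodes. The remaining sections combine the first two tools.

### A.1 Growth of neighborhoods

**Lemma 1.** *There is $0<\delta\le1/6$ such that the following holds whp in the pairing model. For every nonempty $S$ and every $s\ge1$ with $|S|q^s\le\delta n$, at least $|S|q^{s-1}/4$ nodes lie at distance exactly $s$ from $S$ and have a unique shortest path to $S$.*

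*Proof.* Let $k=|S|$ and $\delta_i=kq^i/n$. Expose the graph by breadth-first search from $S$. Step $i$ pairs the free half-edges of the nodes at distance $i-1$. Call a pairing a *clash* if it discovers no new node, and let $m_i$ be the number of clashes in step $i$.

Step $i$ makes at most $dkq^{i-1}$ pairings, each of which is a clash with conditional probability at most $3\delta_i$. So $m_i$ is dominated by a binomial variable of mean $\mu\le5kq^i\delta_i$. Put

$$x_i=25kq^i\big(q^{-i/2}+\delta_i^{1/2}\big).$$

For $\delta_i\le1/6$,

$$\Pr(m_i\ge x_i)\le(e\mu/x_i)^{x_i}\le(\delta_i/e)^{x_i/2}\le(en/k)^{-6k}.$$

The last step uses $q^{i/2}\ln(e/\delta_i)\ge\ln(e/\delta_i)+\frac i2\ln q\ge\frac12\ln(en/k)$. There are at most $(en/k)^k$ sets of size $k$, and $(en/k)^k\ge en$. Hence whp $m_i<x_i$ for all $S$ and all such $i$.

Set $F_0=dk$. For $i\ge1$, let $F_i$ be $q$ times the number of nodes at distance $i$ with a unique shortest path. Thus $F_i$ counts the free half-edges of these nodes after step $i$.

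Each half-edge counted by $F_{i-1}$ leads to such a node at distance $i$, unless it takes part in a clash or discovers a node that is hit by a clash in the same step. One clash spoils at most two half-edges in this way. So $F_i\ge q(F_{i-1}-2m_i)$, and

$$q^{-s}F_s\ge dk-2\sum_{i\le s}q^{1-i}m_i.$$

Choose a constant $i_0$ large and $\delta$ small. The bound $m_i<x_i$ then makes the total loss from the terms $i>i_0$ at most $k/4$, since both series involved are geometric.

For the remaining terms, let $s'=\min\{s,i_0\}$. The set $B=B_{s'}(S)$ spans at least $|B|-k+\sum_{i\le s'}m_i$ edges. Apply (F1) with $\beta=1/(12q^{i_0})$, decreasing $\delta$ so that $3\delta\le\alpha$. This gives $\sum_{i\le s'}m_i\le5k/4$. Therefore $q^{-s}F_s\ge3k-5k/2-k/4=k/4$. ∎

Since balls grow with their radius, Lemma 1 implies that whp

$$|B_t(S)|\ge c\min\{q^t|S|,\ n\}\qquad\text{for all }S\text{ and }t.\tag{1}$$

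We also record a deterministic observation. Suppose $w$ is within distance $t$ of $v$. Then every node in the $\chi_f^t$-class of $v$ is within distance $t$ of the $f$-class of $w$. Hence

$$\iota_{\chi^t_f}(v)\ge\iota_f(w)-\ln(3q^t).\tag{2}$$

### A.2 Entropy gained in one layer

Choose a uniformly random node and order its neighbors uniformly at random. Let $X$ be the value of $f$ at the node, and let $Y_1,\dots,Y_d$ be the values at its neighbors. Each of these variables has Shannon entropy $H(f)$.

**Lemma 2.** *Whp every encoding $f$ satisfies*

$$H(X,Y_1,\dots,Y_d)\ge\frac d2H(X,Y_1)-C\,\mathrm{cl}(\chi_f^1)\frac{\ln n}{n}.$$

*Proof.* Name the colors by elements of $[n]$, and number the half-edges at each node. The *star* of a node is its color followed by the colors reached along its numbered half-edges. A *profile* specifies how many nodes have each star. There are at most $n^{(d+2)r}$ profiles with $r$ distinct stars.

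Fix a profile, and let $H_*$ be its entropy. Its stars can be assigned to the nodes in at most $e^{nH_*}$ ways. Let $e_{ab}$ be the number of half-edges that must lead from color $a$ to color $b$. A realizable profile has $e_{ab}=e_{ba}$ and $e_{aa}$ even, and $e_{ab}/(dn)$ is the law of $(X,Y_1)$. By Stirling's formula, the pairing realizes a given assignment with probability

$$\frac{\prod_{a<b}e_{ab}!\ \prod_a(e_{aa}-1)!!}{(dn-1)!!}\le(edn)^{dr}\exp\Big(-\frac{dn}2H(X,Y_1)\Big).$$

For large $C$, the probability that some realized profile has $H_*<\frac d2H(X,Y_1)-Cr(\ln n)/n$ is therefore at most $\sum_{r\ge1}n^{-r}=o(1)$.

Finally, $r\le d!\,\mathrm{cl}(\chi^1_f)$. Also $H(X,Y_1,\dots,Y_d)\ge H_*$, by concavity of entropy. ∎

Call $f$ *$\varepsilon$-balanced* if none of its classes has more than $(1-\varepsilon)n$ nodes. For $\varepsilon\le1/3$, some union of its classes then has density in $[\varepsilon,1-\varepsilon]$.

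**Lemma 3.** *Fix $0<\varepsilon\le1/3$. There is $\gamma>0$ such that whp, for every $f$:*

*(a) $H(\chi^1_f)\ge qH(f)-\ln d!-C\,\mathrm{cl}(\chi^1_f)(\ln n)/n$;*

*(b) if $f$ is $\varepsilon$-balanced and $\mathrm{cl}(\chi^1_f)\le\sqrt n$, then $H(\chi^1_f)\ge H(f)+\gamma$.*

*Proof.* Write $H=H(f)$, $h=H(Y_1\mid X)$ and $W=H(X,Y_1,\dots,Y_d)$. Let $\xi$ be the error term in Lemma 2, so that $2W\ge dH+dh-2\xi$.

(a) Since $W\le H+dh$, we get $W\ge qH-2\xi$. The color $\chi^1_f$ determines the star up to order, so $W\le H(\chi^1_f)+\ln d!$.

(b) Let $\Delta=H(\chi^1_f)-H$, which is the entropy of the new color given $X$. Put $I_1=H-h$ and $I_2=I(Y_1;Y_2\mid X)$. The new color and $Y_1,\dots,Y_{d-1}$ together determine $Y_d$. The chain rule therefore gives

$$W\le H+(d-1)h-I_2+\Delta.$$

Combining this with Lemma 2, we obtain $(d/2-1)I_1+I_2\le\Delta+\xi$.

The relative entropy of $(X,Y_1,Y_2)$ with respect to the product of its marginals is $2I_1+I_2\le4(\Delta+\xi)$. By Pinsker's inequality, the two laws are within $\sqrt{2(\Delta+\xi)}$ in total variation.

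Take a set $U$ of colors with total density $p\in[\varepsilon,1-\varepsilon]$, and let $Z=\sum_i\mathbf 1[Y_i\in U]$. Let $g(X)$ be a most likely value of $Z$ given $X$. Since $H(Z\mid X)\le\Delta$, we have $\Pr(Z\ne g(X))\le\Delta$. Hence $\mathbb E(Z-g(X))^2\le d^2\Delta$.

By exchangeability of the $Y_i$, this mean square is the expectation of a bounded function of $(X,Y_1,Y_2)$. Under the product law, that expectation is at least $dp(1-p)$. Thus

$$d\varepsilon(1-\varepsilon)\le d^2\Delta+C\sqrt{\Delta+\xi}.$$

As $\xi=o(1)$, this bounds $\Delta$ away from zero. ∎

**Lemma 4.** *Fix $0<\varepsilon\le1/3$. Whp every $\varepsilon$-balanced $f$ satisfies $H(\chi_f^t)\ge c\min\{q^t,\ln n\}$ for all $t\ge0$.*

*Proof.* By coarsening, we may assume that $f$ has two classes, both of density at least $\varepsilon$. Write $H_t=H(\chi^t_f)$, so that $H_0\ge\varepsilon$.

While $q^t\le(\ln n)/5$, we have $\mathrm{cl}(\chi^t_f)\le2^{3q^t}\le\sqrt n$. In this range, Lemma 3(a) gives $H_t-A\ge q(H_{t-1}-A)$ with $A=\ln d!+1$. Lemma 3(b) gives $H_t\ge A+1$ after a bounded number of layers. So $H_t\ge cq^t$ throughout the range. Monotonicity of $H_t$ covers larger $t$. ∎

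### A.3 Proof of Theorem 1

**Lemma 5.** *There are $0<c_0\le1/3$ and $C$ such that the following holds whp. For every set $S$ of size $1\le k\le c_0n$, refinement started from the indicator of $S$ identifies all nodes within $\log_q(n\ln(en/k))+C$ layers.*

*Proof.* We use constants $\theta,\Gamma,\Lambda,c_0$, chosen in this order. Fix $S$ and distinct nodes $u,v$. Let $j$ be the least integer such that $N=q^j$ satisfies

$$N^2\ge\Lambda nk\ln(en/k).$$

Then $N\ge k$. Choosing $c_0$ small makes $N/n$ as small as required below.

**Step 1: exposing two frontiers.** Expose all edges with an end in $B_{j-1}(\{u,v\})$. This uses at most $12N$ half-edges. Let $R_0$ be the set of free half-edges at nodes that have distance $j$ from $\{u,v\}$ and a unique shortest path to it. On the event of Lemma 1, $|R_0|\ge N/2$.

Next, explore from $S$. Once all edges with an end in $B_{i-1}(S)$ are exposed, let $E_i$ be the set of free half-edges on $B_i(S)$. If $|E_i|\ge\theta N$, stop and put $s=i$ and $E=E_i$. Otherwise pair all of $E_i$ and continue.

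We always have $|E_i|\le dkq^i$. Within its range, Lemma 1 gives $|E_i|\ge kq^i/4-12N$. For $\theta\le1$, the exploration therefore stops no later than the first $i$ with $kq^i\ge52N$. Hence

$$kq^s\le52qN,\qquad\theta N\le|E|\le52dqN.\tag{3}$$

The number of pairings made while exploring from $S$ is at most

$$\sum_{i<s}\min\{\theta N,\ dkq^i\}\le\sum_{i<s}\sqrt{\theta Ndkq^i}\le C\sqrt\theta\,N.$$

Fix $\theta$ so that this is at most $N/8$. Then at least $N/4$ elements of $R_0$ remain free.

From now on, we condition only on an outcome of this exposure that satisfies (3) and leaves $N/4$ elements of $R_0$ free. Every other outcome lies outside the event of Lemma 1. The remaining matching is uniform.

Choose a set $R$ of at least $N/16$ free elements of $R_0$ with two properties:

- their shortest paths all start at the same node, say $u$;
- either $R\subseteq E$ or $R\cap E=\emptyset$.

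**Step 2: what the colors record.** A *probe* is a node at depth $j+1$ in $\mathcal T(u)$ or $\mathcal T(v)$. We name it by its sequence of outgoing half-edges, which is already known. A probe is *positive* if it, or a descendant at most $s$ levels below it, ends in $S$.

Every edge of a walk that reaches $S$ within $s$ steps has been exposed. So if the last outgoing half-edge of a probe is already paired, the status of the probe is determined. If that half-edge is free, the probe is positive exactly when its partner lies in $E$. By uniqueness of shortest paths, each element of $R$ is the last outgoing half-edge of exactly one probe in the two trees.

Choose $a$ with $q^a\le N^2/(\Gamma n)<q^{a+1}$. For large $n$ we have $1\le a\le j$. Each tree has $M=dq^{a-1}$ nodes at depth $a$. We call the $dN/M$ probes below such a node a *block*.

Suppose that $u$ and $v$ have the same color after $j+1+s$ layers. Then some isomorphism between the trees truncated at depth $a$ preserves the number of positive probes in every block. There are at most $(d!)^M$ isomorphisms to consider.

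Blocks with fewer than $N/(32M)$ elements of $R$ contain at most $N/32$ of them in total. So at least $M'=\lceil M/(32d)\rceil$ blocks each contain at least $b=\lceil N/(32M)\rceil$ elements of $R$. Shrink $R$ to exactly $b$ elements in each of $M'$ blocks. We still have $|R|\ge N/(1024d)$.

**Step 3: anti-concentration.** Let $Z$ be the number of elements of $R$ whose partners lie in $E$. Except with probability $2e^{-cN^2/n}$,

$$cN^2/n\le Z\le|R|/2,\tag{4}$$

where $c$ does not depend on $\Gamma$ or $\Lambda$.

To see this, pair the free elements of $R$ one at a time. Each of the first $\lfloor\min\{|R|,|E|\}/4\rfloor$ pairings hits $E$ with conditional probability at least $|E|/(2dn)$. Every pairing hits $E$ with conditional probability at most $1/8$. A pairing adds at most two to $Z$, and it adds nothing unless it hits $E$, because $R\subseteq E$ or $R\cap E=\emptyset$. Chernoff bounds now give (4).

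Relabelling the half-edges by a permutation of $R$ preserves the law of the matching and the set $E$. It therefore preserves the status of every probe outside $R$. Condition on these statuses and on a value of $Z$ satisfying (4). The positive elements of $R$ then form a uniformly random subset of size $Z$.

Each isomorphism from Step 2 prescribes the numbers $z_1,\dots,z_{M'}$ of positive elements of $R$ in the chosen blocks. Put $p=Z/|R|\le1/2$. These numbers occur with probability at most

$$\frac{\prod_i\Pr(\mathrm{Bin}(b,p)=z_i)}{\Pr(\mathrm{Bin}(|R|,p)=Z)}\le(|R|+1)\Big(\frac C{\sqrt{bp}}\Big)^{M'},$$

since $Z$ is a mode of the binomial in the denominator.

By (4), $bp=Z/M'\ge c\Gamma$. Fix $\Gamma$ so large that $C/\sqrt{bp}\le(e\,d!)^{-32d}$. The sum over all isomorphisms is then at most $(dn+1)e^{-M}$, and $M\ge N^2/(q\Gamma n)$.

**Step 4: the union bound.** We have bounded the conditional probability that $u$ and $v$ keep the same color by

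$$Cn\,e^{-cN^2/n}\le Cn\,(en/k)^{-c\Lambda k},$$

with $c,C$ independent of $\Lambda$. For large $\Lambda$, the sum over all $k$, $S$, $u$ and $v$ is $o(1)$.

Finally, (3) and the minimality of $j$ give $q^{j+s}\le52qN^2/k\le52q^3\Lambda n\ln(en/k)$. This is the claimed depth. ∎

*Proof of Theorem 1.* Let $f$ be non-constant. If $f$ has a class of size at most $c_0n$, apply Lemma 5 to that class. Otherwise $f$ is $c_0$-balanced. By Lemma 4, its entropy exceeds $\ln(1/c_0)$ after a bounded number of layers. Some class then has size at most $c_0n$, and Lemma 5 applies. This proves part 1.

For part 2, let $f$ mark one endpoint of a shortest path whose length is the diameter $D$. For $t\le D-2$, the last two nodes of the path see no mark within distance $t$, so they have the same color. Now apply (F3). ∎

### A.4 Proof of Theorem 2

Write $H_t=H(\chi^t_f)$ and $H=H_0$.

**Upper bound.** Choose $v$ uniformly, and order the children of every node of $\mathcal T(v)$ independently at random. Each position in the tree then represents a uniformly random non-backtracking walk of a given length, and its endpoint is uniform on $\mathcal V$. The color $\chi^t_f(v)$ is a function of the values of $f$ at no more than $3q^t$ positions. Subadditivity of entropy gives $H_t\le3q^tH$. The bound $H_t\le\ln n$ is immediate.

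**Lower bound when $H\ge C_0$.** Here $C_0$ is a large constant. By monotonicity we may assume $q^t\le q\ln^2n$, because the required bound has reached $c\ln n$ by then.

Let $\sigma_i$ be the fraction of nodes whose $\chi^i_f$-class has size at most $\sqrt n$. Then $\mathrm{cl}(\chi^i_f)\le\sqrt n+\sigma_in$. Iterating Lemma 3(a) gives

$$H_t\ge q^t(H-C)-C\sum_{i=1}^tq^{t-i}\sigma_i\ln n.\tag{5}$$

By (2), every node within distance $t-i$ of one of these small classes has $\iota_{\chi_f^t}\ge\frac13\ln n$. So (1) gives

$$H_t\ge c\min\{q^{t-i}\sigma_i,\ 1\}\ln n.$$

Either $H_t\ge c\ln n$, or every summand in (5) is at most $CH_t$. In the second case $(1+Ct)H_t\ge q^tH/2$, provided $C_0$ is large. Both cases give the claim.

**Lower bound in general.** Assume $f$ is non-constant. Let $S$ be the complement of a largest class, and let $\varepsilon=|S|/n$. With $\delta$ as in Lemma 1, let $s$ be the largest integer such that $\varepsilon q^s\le\delta$. If $\varepsilon>\delta$, put $s=0$. In either case $\varepsilon\le q^{-s}$.

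The case $t=0$ is trivial. Suppose next that $1\le t\le s$. The set $B_t(S)$ is a union of $\chi_f^t$-classes, and its density lies between $cq^t\varepsilon$ and $1/2$. So $H_t\ge cq^t\varepsilon$.

For $y>0$, the set $A_y=\{w:\iota_f(w)>y+\ln(3q^t)\}$ is contained in $S$. By (1) and (2), at least $cq^t|A_y|$ nodes have $\iota_{\chi^t_f}>y$. We integrate over $y$, and note that the largest class contributes at most $\varepsilon$ to $H$. This gives

$$H_t\ge cq^t\big(H-\varepsilon-\varepsilon\ln(3q^t)\big).\tag{6}$$

Together with $H_t\ge cq^t\varepsilon$, this yields $H_t\ge cq^tH/(1+t)$.

Finally, suppose that $t>s$. The coloring $\chi_f^s$ is $c$-balanced: either $\varepsilon>\delta$, or $B_s(S)$ has density between $c$ and $1/2$. Lemma 4 gives $H_t\ge c\min\{q^{t-s},\ln n\}$. This suffices if $H\le C_1(1+s)q^{-s}$, where $C_1$ is a large constant.

Otherwise $H_s\ge cq^sH\ge C_0$. This follows from (6) when $s\ge1$, and is immediate when $s=0$. Applying the case of large entropy to the encoding $\chi^s_f$ completes the proof. ∎

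### A.5 Proof of Theorem 3

**Lemma 6.** *Fix $c_1>0$ and $0<\eta<1$. There is $C$ such that whp every $f$ with $H(f)\ge c_1\ln n$ has $T_\eta(f)\le C$.*

*Proof.* Choose a small constant $c_2>0$. By Lemma 3(a), each layer that produces at most $c_2n$ classes adds at least $\frac12c_1\ln n$ to the entropy. So after a bounded number of layers there are more than $c_2n$ classes. At least $c_2n/2$ of them have size at most $2/c_2$.

Put $\eta'=\eta/(16d)$. By (F2), all but $\eta'n$ nodes lie within a bounded distance of these classes. By (2), after a bounded number of further layers, all but $\eta'n$ nodes lie in classes of size at most some constant $L$. We call classes of size at most $L$ *small*.

Among the next $\lceil16/\eta\rceil$ layers, one raises the number of classes from $k$ to $k'\le k+\eta n/16$. Suppose that more than $\eta n$ nodes are unidentified after this layer. Then $n-k'\ge\eta n/2$. We count the graphs for which this can happen, describing each by four items.

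1. *The partition into $k$ classes.* We choose representatives and assign the other nodes to them, in at most $2^nn^{n-k}$ ways.
2. *The pairs of distinct classes that are joined by an edge.* Each of the $k'$ new classes is adjacent to at most $d$ old classes, so there are at most $dk'/2$ such pairs. This gives at most $\sum_{x\le dk'/2}n^{2x}/x!\le e^nn^{dk'/2}$ choices.
3. *The neighbors of the nodes outside small classes.* There are at most $n^{d\eta'n}$ choices.
4. *The edges between nodes of small classes.* A small class is adjacent to at most $dL$ classes. So each node has a bounded number of candidates, and there are $e^{O(n)}$ choices.

The total is $e^{O(n)}n^{dn/2-D}$, where

$$D=\Big(\frac d2-1\Big)(n-k')-(k'-k)-d\eta'n\ \ge\ \frac{\eta n}8.$$

There are at least $e^{-O(n)}n^{dn/2}$ labelled $d$-regular graphs [10]. After summing over $k$ and $k'$, the exceptional graphs still form a fraction $o(1)$. ∎

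*Proof of Theorem 3.* If $\chi_f^t$ identifies $(1-\eta)n$ nodes, then $(1-\eta)\ln n\le H(\chi^t_f)\le3q^tH(f)$. This is the lower bound.

For the upper bound, take $t=\lceil\tau+\log_q(1+\tau)\rceil$. Theorem 2 gives $H(\chi^t_f)\ge c\ln n$, and we apply Lemma 6 to $\chi_f^t$. ∎

### A.6 Proof of Corollary 2

First assume $q^\ell\le n/\ln^3n$. Lift the random walk from $v$ to $\mathcal T(v)$. The vector $f_\ell(v)$ differs from its value on the infinite tree exactly when $v$ has a closed non-backtracking walk of length between 1 and $\ell$. Let $S$ be the set of such nodes.

**Upper bound on $|S|$.** In the pairing model, the expected number of cycles of length $i\le\ell$ is $\mu_i=(1+o(1))q^i/(2i)$. By considering the first repeated node of the closed walk, each $v\in S$ lies within distance $(\ell-i)/2$ of a cycle of some length $i\le\ell$. Hence

$$\mathbb E|S|\le\sum_{i\le\ell}3i\mu_iq^{(\ell-i)/2}\le Cq^\ell.$$

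So whp $|S|\le q^\ell\ln n$.

**Lower bound on $|S|$.** Let $W$ count the $\ell$-cycles that meet no other $\ell$-cycle. Condition on the presence of one $\ell$-cycle. Another can meet it only if a path of at most $\ell$ further edges leaves it and returns to it. This has probability $O(\ell^2q^\ell/n)=o(1)$. Thus $\mathbb EW=(1-o(1))\mu_\ell\to\infty$.

The cycles counted by $W$ are disjoint, so $\mathbb E\,W(W-1)\le(1+o(1))\mu_\ell^2$. By Chebyshev's inequality, whp $|S|\ge\ell W\ge q^\ell/4$.

**Conclusion.** It follows that $f_\ell$ is non-constant and that its largest class is $\mathcal V\setminus S$. With $\varepsilon=|S|/n$, we have $\varepsilon\le H(f_\ell)\le\varepsilon(1+\ln n)$. Therefore $\tau=\log_qn-\ell+O(\log\log n)$, and Theorem 3 gives the claim.

For larger $\ell$, the encoding $f_\ell$ refines $f_{\ell_0}$ with $\ell_0=\lfloor\log_q(n/\ln^3n)\rfloor$. So it is non-constant and $T_\eta(f_\ell)=O(\log\log n)$, as required. ∎
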